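\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\xc}{xc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\xcs}{\xc_{\mathrm{sm}}}
\newcommand{\xcp}{\xc_{\mathrm{pol}}}
\newcommand{\xca}{\xc_{\mathrm{aff}}}

\title{Smooth and Polynomial Liftings of Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifting of an extended formulation selects a preimage for every point of the projected polytope. Piecewise affine liftings always exist. We characterize the extended formulations that have a smooth lifting and those that have a polynomial one. Differentiability at the vertices already implies that there is a rational lifting without poles on the polytope, whereas polynomial liftings meet further obstructions at points outside the polytope. We determine the polytopes all of whose extensions have such liftings, and we show that each step from piecewise affine to smooth, to polynomial, and to affine liftings can increase the required number of inequalities exponentially. For instance, an extension of the orbisack with a differentiable lifting saves at most $2p-1$ of its $\Theta(3^p)$ inequalities.
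\end{abstract}

\section{Introduction}

Many polytopes~$P$ from Combinatorial Optimization have far more facets than some polyhedron~$Q$ that is mapped onto~$P$ by an affine map~$\sigma$. Such a~$Q$ is an \emph{extension} of~$P$, and the number of inequalities describing it is its \emph{size}. Kaibel and Loos~\cite{KL} obtain linear descriptions of~$P$ by going in the opposite direction. They use a \emph{lifting}, which on~$P$ is a map $\lambda:P\to Q$ with $\sigma(\lambda(x))=x$, and they stress that their method needs a usable description of this map. Their lifting for matching polytopes is affine, the one for orbisacks is a recursion of minima, and those for path set polytopes and small-cliques polytopes come without any formula. This raises a question that does not seem to have been studied. Which extensions can be lifted by a single formula without case distinctions, or at least differentiably, and how many inequalities does one have to pay for this?

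The classical case is that of a simplex~$Q$ whose vertices are mapped to those of~$P$. Here a lifting is a system of \emph{barycentric coordinates}. Triangulating~$P$ yields piecewise affine coordinates, and thus a piecewise affine lifting for every extension. Wachspress~\cite{Wac} observed that polynomials do not suffice for general quadrangles and introduced rational coordinates. Warren~\cite{War} constructed these for all polytopes, and for simple polytopes they are smooth up to the boundary. For other extensions, one has studied liftings that are symmetric~\cite{KPT} or computed by short piecewise linear programs~\cite{HS}. Kaibel and Walter~\cite{KWa} bound the sizes of extensions that are themselves simple. Smooth selections from general families of convex sets are the subject of~\cite{FIL}.

In this paper, we give necessary and sufficient conditions, valid for every extension, for the existence of a smooth lifting (Section~\ref{sec:smooth}) and of a polynomial lifting (Section~\ref{sec:poly}). Both reduce the question to finitely many linear systems for affine maps (Section~\ref{sec:local}). Let $N(P)$ be the number of facets of~$P$, let $\Delta(P)$ be the largest number of facets through a vertex, and let $\Delta^\star(P)$ be the largest number of facet hyperplanes through a point of $\aff P$. In Sections~\ref{sec:simple} and~\ref{sec:lower} we obtain the following picture.
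\begin{center}
\begin{tabular}{lll}
lifting & exists for all extensions iff $P$ is & requires size at least\\ \hline
affine & a simplex & $N(P)$\\
polynomial & a product of simplices & $\Delta^\star(P)$\\
smooth & simple & $\Delta(P)$
\end{tabular}
\end{center}
Writing $\xca$, $\xcp$, and $\xcs$ for the smallest size of an extension with a lifting of the respective type, and $\xc$ for the smallest size of any extension, we have
\begin{equation}\label{eq:chain}
\xc(P)\le\xcs(P)\le\xcp(P)\le\xca(P)=N(P)\,.
\end{equation}
All three gaps can be exponential. The first one is exponential for orbisacks (Section~\ref{sec:lower}), the second one for parity polytopes, and the third one for certain regular polygons (Section~\ref{sec:upper}). The last two examples rest on a construction of new extensions. It also shows that, for systems of inequalities indexed by a 0/1-polytope with a small extension, degeneracy is the only obstacle to a small extension with a smooth lifting.

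\section{Local Liftings}\label{sec:local}

Barycentric coordinates $\lambda_u$, one for each vertex~$u$ of~$P$, already show the two obstructions that we will meet. Note that $\lambda_u$ vanishes on every facet not containing~$u$. If $P$ is a pyramid over a square, then the coordinate of each base vertex vanishes on two facets through the apex. Hence, if the coordinates were differentiable at the apex, these four would have derivative zero there. So would the fifth, contradicting $\sum_u\lambda_u(x)u=x$. If $P$ is a quadrangle with two opposite edges that are not parallel, then every $\lambda_u$ vanishes on one of these two edges. Polynomial coordinates would thus all vanish at the point outside~$P$ in which the two lines meet, contradicting $\sum_u\lambda_u=1$.

For the general case, let $P\subseteq\R^n$ be a polytope of dimension $n\ge1$. For each facet~$f$ we fix an affine function $\ell_f$ that is nonnegative on~$P$ and vanishes exactly on $\aff f$. Faces are nonempty and include~$P$, and $F(x)$ is the smallest face containing $x\in P$. We regard the solution set of the equations of the extended formulation as a hyperplane $\{s_0=1\}$ in a vector space~$E$. Thus
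\[
Q=\{y\in E \mid s_0(y)=1,\ s_k(y)\ge0\text{ for }k=1,\dots,m\}\,,
\]
where $s_0,\dots,s_m$ and $\sigma:E\to\R^n$ are linear and $\sigma(Q)=P$. We abbreviate $s_k\circ\lambda$ by $s_k\lambda$. For a face~$F$ of~$P$ let
\[
I(F)=\{k\in\{0,\dots,m\}\mid s_k\text{ vanishes on }Q\cap\sigma^{-1}(F)\}\,.
\]
We have $0\notin I(F)$, and $I(G)\subseteq I(F)$ for $F\subseteq G$. A point~$y$ in the relative interior of $Q\cap\sigma^{-1}(F)$ satisfies $s_k(y)>0$ for all $k\notin I(F)$.

An \emph{affine section} is an affine map $\mu:\R^n\to\{s_0=1\}$ with $\sigma(\mu(x))=x$ for all~$x$. It need not map~$P$ into~$Q$. Our criteria are phrased in terms of the polyhedra
\[
\Lambda_F=\{\mu\text{ affine section}\mid s_k\mu\ge0\text{ on }P\text{ and }s_k\mu=0\text{ on }F\text{ for all }k\in I(F)\}\,.
\]
A lifting~$\lambda$ is \emph{differentiable at} $x\in P$ if there is an affine map~$\mu_x$ with $\lambda(x')=\mu_x(x')+o(\|x'-x\|)$ for $x'\in P$. It is \emph{smooth} if it extends to a $C^\infty$-map on an open set containing~$P$.

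\begin{proposition}\label{prop:local}\mbox{}
\begin{enumerate}
\item[(a)] If a lifting is differentiable at a point~$x$ of a face~$F$, then $\mu_x\in\Lambda_F$.
\item[(b)] For a vertex~$v$, we have $\Lambda_v\ne\varnothing$ if and only if some affine section maps a neighborhood of~$v$ in~$P$ into~$Q$.
\item[(c)] For faces $F\subseteq G$ we have $\Lambda_F\subseteq\Lambda_G$.
\item[(d)] If $f$ is a facet and $\mu\in\aff\Lambda_f$, then $s_k\mu$ is a nonzero multiple of~$\ell_f$ for some $k\in I(f)$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $P$ is full-dimensional, the map $\mu_x$ in~(a) is an affine section. For $k\in I(F)$ and $x'\in P$ we have $s_k\mu_x(x')=\lim_{t\downarrow0}s_k\lambda(x+t(x'-x))/t$. This is nonnegative, and it is zero for $x'\in F$. The argument is local, so it also proves the ``if'' part of~(b).

Now let $\mu\in\Lambda_F$, choose $y\in\relint(Q\cap\sigma^{-1}(F))$, and put $x=\sigma(y)$. The affine section $\mu'=\mu+y-\mu(x)$ satisfies $s_k\mu'=s_k\mu$ for $k\in I(F)$ and $s_k\mu'(x)>0$ for all other~$k$. It therefore maps a neighborhood of~$x$ in~$P$ into~$Q$, which completes~(b). For $k\in I(G)$ it follows that $s_k\mu=s_k\mu'$ vanishes near~$x$ on~$G$, hence on all of~$G$. This proves~(c).

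The minimum of $\ell_f\circ\sigma$ over~$Q$ is zero. By linear programming duality,
\begin{equation}\label{eq:dual}
\ell_f\circ\sigma=\sum_{k\in I(f)}T_ks_k\quad\text{on }\{s_0=1\}
\end{equation}
with some $T_k\ge0$. After composing with~$\mu$, the left-hand side is~$\ell_f$ and every $s_k\mu$ on the right is a multiple of~$\ell_f$. This implies~(d).
\end{proof}

We will use~(b) together with the following observation. Suppose that a polyhedron $R\subseteq\R^n$ is described near $v\in R$ by inequalities with linearly independent normals. Then some $n$-simplex is a neighborhood of~$v$ in~$R$. By lifting its vertices and interpolating, we see that
\begin{equation}\label{eq:simplexnbh}
\begin{gathered}
\text{every extension of $R$ has an affine section that maps}\\
\text{a neighborhood of $v$ in $R$ into the extension.}
\end{gathered}
\end{equation}

\section{Smooth Liftings}\label{sec:smooth}

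We now assume $\Lambda_v\ne\varnothing$ for all vertices~$v$, hence $\Lambda_F\ne\varnothing$ for all faces~$F$. A partition of unity would easily turn the local liftings into a smooth one. We aim at a rational lifting instead, whose numerator will also be the main tool in the next section.

Let us call a polynomial map $\varphi:\R^n\to E$ a \emph{weighted section} if $\sigma(\varphi(x))=s_0\varphi(x)\cdot x$ holds for all~$x$. The polynomial $s_0\varphi$ is its \emph{weight}. Weighted sections can be added and multiplied by polynomials. Let $\W$ be the cone of weighted sections with $s_k\varphi\ge0$ on~$P$ for $k=0,\dots,m$. If the weight of $\varphi\in\W$ is positive on~$P$, then $\varphi/s_0\varphi$ is a lifting.

For $z\in\R^n$ we put
\[
g_z=\prod_{f\,:\,\ell_f(z)\ne0}\ell_f\,,
\]
and for a face~$F$ we write $g_F=g_z$ with any $z\in\relint F$. Since $\aff F(x)$ is the intersection of the facet hyperplanes through~$x$, we have for all $x\in P$
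\begin{equation}\label{eq:g}
g_z(x)>0\iff z\in\aff F(x)\,,\qquad g_F(x)>0\iff F\subseteq F(x)\,.
\end{equation}

We need two known facts. The first is the \emph{\L{}ojasiewicz inequality} \cite[Cor.~2.6.7]{BCR}: if $g$ and~$h$ are polynomials, $S$ is a compact semialgebraic set, and $g$ vanishes at every zero of~$h$ in~$S$, then for all large~$M$ there is a constant~$C$ with $|g|^M\le C|h|$ on~$S$.

The second is the existence of Warren's coordinates~\cite{War}: for every polytope~$F$ there are polynomials~$\beta_u$ on $\aff F$, one for each vertex~$u$, that are positive on $\relint F$ and satisfy $\sum_u\beta_u(x)(u-x)=0$. (As in~\cite{JSWD}, take the volume of the pyramid with apex~$0$ over the facet of the polar of $F-x$ that belongs to~$u$, and clear denominators. The identity is then Minkowski's relation for the facet normals of the polar.)

\begin{proposition}\label{prop:strict}
If $\Lambda_v\ne\varnothing$ for all vertices~$v$, then there is some $\psi\in\W$ with
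\begin{equation}\label{eq:strict}
s_k\psi(x)>0\quad\text{for all }k\notin I(F(x))
\end{equation}
for every $x\in P$.
\end{proposition}

\begin{proof}
We first construct, for a given face~$F$, a weighted section~$\varphi$ with
\begin{equation}\label{eq:phi}
s_k\varphi\ge0\text{ on }P\text{ for }k\in I(F)\,,\qquad s_k\varphi>0\text{ on }\relint F\text{ for }k\notin I(F)\,.
\end{equation}
Choose preimages $y_u\in Q$ of the vertices~$u$ of~$F$ and a point $y\in\relint(Q\cap\sigma^{-1}(F))$. Write $\sigma(y)=\sum_uc_uu$ as a convex combination. Let $\tau=\varepsilon\prod_u\beta_u$, with $\varepsilon>0$ so small that $\tau\le\beta_u$ holds on~$F$ for all~$u$, and define
\[
\rho=\sum_u(\beta_u-\tau c_u)\,y_u+\tau\,y
\]
on $\aff F$. Then $\sigma(\rho(x))=s_0\rho(x)\cdot x$. Moreover, $s_k\rho$ is identically zero for $k\in I(F)$ and positive on $\relint F$ for $k\notin I(F)$.

Let $\pi$ be the orthogonal projection onto $\aff F$, choose $\mu\in\Lambda_F$, and put
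\[
w(x)=s_0\rho(\pi(x))\,,\qquad
\varphi(x)=w(x)\,\rho(\pi(x))+w(x)^2\big(\mu(x)-\mu(\pi(x))\big)\,.
\]
This is a weighted section of weight~$w^2$. We have $s_k\varphi=w^2s_k\mu$ for $k\in I(F)$, and $\varphi=w\rho$ on~$F$. Thus \eqref{eq:phi} holds.

Now we go through the faces in order of non-increasing dimension, starting with $\psi'=0$. Suppose that $\psi'\in\W$ satisfies~\eqref{eq:strict} on the relative interiors of all faces preceding~$F$, and let $\varphi$ be as in~\eqref{eq:phi}. For $k\notin I(F)$ consider the compact set
\[
S_k=\{x\in P\mid s_k\varphi(x)\le0\}\,.
\]
If $x\in S_k$ and $g_F(x)>0$, then $F(x)$ properly contains~$F$ by~\eqref{eq:g} and~\eqref{eq:phi}. Hence $F(x)$ precedes~$F$ and $k\notin I(F(x))$, which gives $s_k\psi'(x)>0$. The \L{}ojasiewicz inequality therefore yields $M$ and~$C$ with $g_F^M\le C\,s_k\psi'$ on~$S_k$ for all $k\notin I(F)$.

As $\varphi$ is bounded on~$P$, the weighted section $g_F^M\varphi+C'\psi'$ lies in~$\W$ for large~$C'$. Adding $\psi'$ once more, we obtain a member of~$\W$ that satisfies~\eqref{eq:strict} on $\relint F$ and on the relative interiors of all preceding faces.
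\end{proof}

Because of $0\notin I(F(x))$, the weight of~$\psi$ is positive on~$P$. Together with Proposition~\ref{prop:local}, this establishes our first criterion.

\begin{theorem}\label{thm:smooth}
For every extension~$Q$ of a polytope~$P$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a lifting that is differentiable at the vertices of~$P$.
\item[(ii)] For every vertex~$v$, some affine section maps a neighborhood of~$v$ in~$P$ into~$Q$. That is, $\Lambda_v\ne\varnothing$.
\item[(iii)] There is a smooth lifting.
\item[(iv)] There is a lifting given by rational functions whose denominators have no zero on~$P$.
\end{enumerate}
\end{theorem}

\section{Polynomial Liftings}\label{sec:poly}

Suppose that $\lambda$ is a polynomial lifting. Its first-order Taylor polynomial~$\mu_z$ is defined for every $z\in\R^n$ and depends polynomially on~$z$. By Proposition~\ref{prop:local}(a), the map $z\mapsto\mu_z$ takes each face~$F$ into~$\Lambda_F$. Being polynomial, it takes $\aff F$ into $\aff\Lambda_F$. Consequently, every $z\in\R^n$ satisfies
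\begin{equation}\label{eq:flat}
\bigcap_{F\,:\,z\in\aff F}\aff\Lambda_F\ \ne\ \varnothing\,.
\end{equation}
This condition depends only on the set of facet hyperplanes through~$z$, and for a vertex it says $\Lambda_z\ne\varnothing$.

We show in two steps that it is also sufficient. The first one uses an argument known as the Basic Lemma in the theory of positive polynomials~\cite{KMS}.

\begin{proposition}\label{prop:unit}
If the weights of the members of~$\W$ have no common zero in~$\C^n$, then there is a polynomial lifting.
\end{proposition}

\begin{proof}
By Hilbert's Nullstellensatz, we have $1=\sum_ic_i\,s_0\varphi_i$ with $\varphi_i\in\W$ and real polynomials~$c_i$. Each~$c_i$ is a difference of two polynomials that are nonnegative on~$P$. Hence there are $\varphi_+,\varphi_-\in\W$ whose weights satisfy $w_+-w_-=1$.

The continuous function $h=2/(w_++w_-)$ satisfies $hw_-<1<hw_+$ on~$P$. By the Weierstrass approximation theorem, some polynomial~$h$ satisfies the same inequalities. With this polynomial,
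\[
(1-hw_-)\,\varphi_++(hw_+-1)\,\varphi_-
\]
is a member of~$\W$ of weight one.
\end{proof}

\begin{proposition}\label{prop:point}
Let $\Lambda_v\ne\varnothing$ for all vertices~$v$, and let $\zeta\in\C^n$ be a point whose real part~$z$ satisfies~\eqref{eq:flat}. Then the weight of some member of~$\W$ does not vanish at~$\zeta$.
\end{proposition}

\begin{proof}
Call a weighted section~$\varphi$ \emph{dominated} if there is some $\chi\in\W$ with $|s_k\varphi|\le s_k\chi$ on~$P$ for all~$k$. The dominated weighted sections form a vector space containing~$\W$.

Let $\psi$ be as in Proposition~\ref{prop:strict}. For a face~$F$ and $k\notin I(F)$, it follows from~\eqref{eq:g} that $s_k\psi$ is positive at all points of~$P$ at which $g_F$ is. Thus there are $M$ and~$C$ with $g_F^M\le C\,s_k\psi$ on~$P$ for all~$F$ and all $k\notin I(F)$. For every $\nu\in\Lambda_F$ we conclude $g_F^M\nu+C'\psi\in\W$ for large~$C'$. Hence $g_F^M\nu$ is dominated, and by linearity this extends to all $\nu\in\aff\Lambda_F$.

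Now choose~$\mu$ in the intersection~\eqref{eq:flat} and put
\[
h=\sum_{F\,:\,z\in\aff F}g_F^M\,.
\]
Then $h\mu$ is dominated. If $x\in P$ and $g_z(x)>0$, then by~\eqref{eq:g} the face $F(x)$ occurs in the sum, and so $h(x)>0$. Another application of the \L{}ojasiewicz inequality bounds some power~$g_z^L$ by a multiple of~$h$ on~$P$. Thus $g_z^L\mu$ is dominated as well, say by~$\chi$.

Both $\chi$ and $\chi+g_z^L\mu$ lie in~$\W$, and their weights differ by~$g_z^L$. Since $\ell_f(\zeta)=0$ implies $\ell_f(z)=0$, we have $g_z(\zeta)\ne0$. So one of the two weights is nonzero at~$\zeta$.
\end{proof}

The two propositions complete the proof of the second criterion.

\begin{theorem}\label{thm:poly}
An extension of~$P$ has a polynomial lifting if and only if \eqref{eq:flat} holds for every $z\in\R^n$.
\end{theorem}

\section{Simple Polytopes and Products of Simplices}\label{sec:simple}

Before turning to sizes, we identify the polytopes for which the choice of the extension does not matter. The ``if'' parts of the next theorem all follow from well-known barycentric coordinates.

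\begin{theorem}\label{thm:all}
All extensions of a polytope~$P$ have
\begin{enumerate}
\item[(a)] a smooth lifting if and only if $P$ is simple,
\item[(b)] a polynomial lifting if and only if $P$ is affinely isomorphic to a product of simplices,
\item[(c)] an affine lifting if and only if $P$ is a simplex.
\end{enumerate}
\end{theorem}

\begin{proof}
For simple polytopes, apply~\eqref{eq:simplexnbh} and Theorem~\ref{thm:smooth}. A simplex has affine barycentric coordinates, and multiplying such coordinates gives polynomial ones for a product of simplices. With preimages~$y_u$ of the vertices, $\sum_u\lambda_uy_u$ then is a lifting for any extension.

For the converse statements, let $Q$ be the standard simplex with one coordinate for each vertex~$u$ of~$P$. For a facet~$f$, the set $I(f)$ consists of the coordinates with $u\notin f$. Suppose that an affine section~$\mu$ lies in~$\Lambda_f$ for all~$f$ from some set~$A$ of facets. By Proposition~\ref{prop:local}(d), for each $f\in A$ there is a vertex $u_f\notin f$ whose coordinate of~$\mu$ is a nonzero multiple of~$\ell_f$. This coordinate does not vanish on any other facet, so $u_f$ lies on all other members of~$A$. The functions $\ell_f$ with $f\in A$ are therefore linearly independent. Taking for~$A$ the facets through a vertex, we get $|A|\le n$ and thus~(a). Taking all facets, we get $N(P)\le n+1$ and thus~(c).

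Now let $\lambda$ be a polynomial lifting. By~(a), the polytope is simple. If the hyperplanes of some facets meet in a point~$z$, then $\lambda_u(z)\ne0$ holds for some vertex~$u$, and this vertex lies on all these facets. Apply this to the facets containing an edge, together with a facet~$f$ that is disjoint from the edge. It shows that $\aff f$ misses the line through the edge, so $\ell_f$ is constant on that edge.

A vertex outside~$f$ at which $\ell_f$ is not maximal would have a neighbor with a larger value, which we have just excluded. Hence $\ell_f$ takes only two values on the vertices, and we may scale them to $0$ and~$1$. Using the functions~$\ell_f$ of the $n$ facets through one vertex as coordinates, we turn~$P$ into a simple 0/1-polytope. By the theorem of Kaibel and Wolff~\cite{KWo}, every simple 0/1-polytope is a product of simplices.
\end{proof}

\section{Orbisacks and Polytopes of Small Cliques}\label{sec:lower}

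By Proposition~\ref{prop:local}(d), an affine section that lies in $\aff\Lambda_f$ for several facets~$f$ needs a different index~$k$ for each of them. An affine lifting lies in~$\Lambda_f$ for all facets. A member of~$\Lambda_v$ does so for all facets through~$v$. A member of the intersection~\eqref{eq:flat} lies in $\aff\Lambda_f$ for all facets whose hyperplane contains~$z$. This gives the following bounds.

\begin{theorem}\label{thm:lower}
Every polytope~$P$ satisfies
\[
\xcs(P)\ge\Delta(P)\,,\qquad\xcp(P)\ge\Delta^\star(P)\,,\qquad\xca(P)=N(P)\,.
\]
If $P\subseteq\R^n$ is full-dimensional and has an irredundant description whose coefficients and right-hand sides take at most $\gamma$ different values, then $\xcp(P)\ge N(P)/(n\gamma^2)$.
\end{theorem}

\begin{proof}
Only the last statement is left. The hyperplane of an inequality $\langle a,x\rangle\le b$ with $a_i\ne0$ contains the point $(b/a_i)e_i$, and there are at most $n\gamma^2$ such points.
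\end{proof}

Thus, for descriptions with polynomially many different numbers, an extension with a polynomial lifting never saves more than a polynomial factor. For the polytopes of~\cite{KL} treated next, even differentiability is too much to ask.

The \emph{orbisack} $O_p$ is the convex hull of those 0/1-matrices with $p$ rows and two columns whose first column is lexicographically at least as large as the second. It has an extension of size $O(p)$. By \cite[Section~5]{KL}, its facets are defined by the bounds $0\le x_{i,j}\le1$ other than $x_{1,1}\ge0$ and $x_{1,2}\le1$, and by the \emph{block inequalities}, which can be written as follows. Choose $r\in\{1,\dots,p\}$ and $\tau\in\{1,2,3\}^r$ with $\tau_1=\tau_r=3$. Let $z_i$ stand for $x_{i,1}$, $1-x_{i,2}$, or $x_{i,1}-x_{i,2}$, according to whether $\tau_i$ is $1$, $2$, or~$3$. The inequality is
\[
\sum_{i=1}^r\alpha_iz_i\ge0\,,\qquad\text{where }\alpha_r=1\text{ and }\alpha_i=\sum_{j>i\,:\,\tau_j=3}\alpha_j\text{ for }i<r\,.
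\]
Consider the vertex with first row $(1,0)$ and all other rows $(0,1)$. For $r\ge2$, the left-hand side evaluates there to $\alpha_1-\sum_{j>1:\tau_j=3}\alpha_j=0$. So this vertex lies on the $(3^{p-1}-1)/2$ facets with $r\ge2$, and on $2p$ of the $4p-2$ facets defined by bounds.

The polytope $P^{\le2}(G)$ is the convex hull of the characteristic vectors of the cliques of size at most two in a graph~$G$ with $n\ge2$ nodes. It has dimension~$n$ and at most $n^2$ vertices. Since every facet contains at least $n$ vertices, some vertex lies on at least a fraction $1/n$ of all facets. We thus have proved the following.

\begin{theorem}\label{thm:orbi}
The orbisack has $N(O_p)=(3^{p-1}-1)/2+4p-1$ facets, and every extension with a lifting that is differentiable at the vertices has size at least $N(O_p)-(2p-1)$. Every extension of $P^{\le2}(G)$ with such a lifting has size at least $N(P^{\le2}(G))/n$.
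\end{theorem}

The second bound can be exponential as well. If $G$ consists of $n/3$ disjoint triangles, then each of its $4^{n/3}$ stable sets gives rise to a facet of its own \cite[Section~4]{KL}, while the polytope has only $2n+1$ vertices.

\section{Parity Polytopes and Regular Polygons}\label{sec:upper}

In order to construct small extensions with good liftings, we distribute the inequalities that meet in a point among different subsystems. Suppose that, for every~$j$ from a finite set~$J$, we have written $P$ as an intersection of finitely many polyhedra~$P_{j,c}$. Suppose also that each~$P_{j,c}$ has an extended formulation of size~$m_{j,c}$ in variables $(x,y_c)$. For fixed~$j$, these formulations together describe an extension~$Q_j$ of~$P$.

We combine the~$Q_j$ as Balas~\cite{Bal} does. Each~$j$ gets its own copy of the variables, and the right-hand sides of its system are multiplied by a new variable $\theta_j\ge0$. We require $\sum_j\theta_j=1$ and project to the sum of the copies of~$x$. Since $P$ is bounded, this yields an extension~$Q$ of~$P$ of size $|J|+\sum_{j,c}m_{j,c}$. It contains a copy of each~$Q_j$, obtained by setting the variables of all other systems to zero.

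\begin{proposition}\label{prop:glue}\mbox{}
\begin{enumerate}
\item[(a)] Suppose that for every vertex~$v$ of~$P$ there is some~$j$ such that each~$P_{j,c}$ is described near~$v$ by at most one inequality. Then $Q$ has a smooth lifting.
\item[(b)] Suppose that all $P_{j,c}$ are simple polytopes, and that for every $z\in\R^n$ there is some~$j$ such that each~$P_{j,c}$ has at most one facet hyperplane through~$z$. Then $Q$ has a polynomial lifting.
\end{enumerate}
\end{proposition}

\begin{proof}
In~(a), the affine sections provided by~\eqref{eq:simplexnbh} for the~$P_{j,c}$ together map a neighborhood of~$v$ in~$P$ into~$Q_j$, hence into~$Q$. Theorem~\ref{thm:smooth} applies.

For~(b), let $\zeta\in\C^n$ have real part~$z$, and choose~$j$ for~$z$. The only faces of~$P_{j,c}$ whose affine hulls contain~$z$ are the polytope itself and at most one facet. By~\eqref{eq:simplexnbh} and Proposition~\ref{prop:local}(b),(c), its extension satisfies the hypotheses of Proposition~\ref{prop:point}. We obtain a weighted section $(w_c,\,w_cx,\,\eta_c)$ that satisfies the homogenized formulation of~$P_{j,c}$ for all $x\in P_{j,c}\supseteq P$ and has $w_c(\zeta)\ne0$.

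Multiply this weighted section by $\prod_{c'\ne c}w_{c'}$. The results for the different~$c$ agree in the weight and in the $x$-part. So they fit together to a member of the cone~$\W$ of~$Q_j$, and thus of~$Q$, with weight $\prod_cw_c$. This weight is nonzero at~$\zeta$, and Proposition~\ref{prop:unit} applies.
\end{proof}

Our first application is the \emph{parity polytope} $P_n$ with $n\ge4$, the convex hull of the 0/1-vectors of length~$n$ with an even number of ones. By Jeroslow~\cite{Jer}, it is described by $0\le x\le1$ and the facet defining inequalities
\begin{equation}\label{eq:parity}
\sum_{i:u_i=0}x_i+\sum_{i:u_i=1}(1-x_i)\ge1\quad\text{for all }u\in\{0,1\}^n\text{ with an odd number of ones.}
\end{equation}
The point $(\frac12,\dots,\frac12,\frac{3-n}2)$ lies on the $2^{n-2}$ hyperplanes with $u_n=0$. Hence $\xcp(P_n)\ge2^{n-2}$.

To obtain a smooth lifting, we color each~$u$ by the Varshamov--Tenengolts checksum $\sum_iiu_i$ modulo $2n+1$. The inequalities~\eqref{eq:parity} that are tight at a vertex belong to its $n$ neighbors in the cube, and these have pairwise different colors. The vectors~$u$ of one color are the source-sink paths in an acyclic network with $O(n^2)$ arcs, whose nodes record the position, the parity, and the partial checksum. Their inequalities say that every such path has length at least one, where the arcs of the $i$th layer have length $x_i$ or $1-x_i$. Node potentials express this by $O(n^2)$ inequalities. We apply Proposition~\ref{prop:glue}(a) with $|J|=1$ to the color classes and the $2n$ single bounds, and we find $\xcs(P_n)=O(n^3)$.

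Next, let $P$ be a regular $N$-gon, where $N=p_1\cdots p_r$ is the product of the first $r\ge3$ primes. Number its edges cyclically. The lines of the edges with number congruent to~$c$ modulo~$p_j$ bound a regular $(N/p_j)$-gon~$P_{j,c}$, which has an extension of size $O(\log N)$ by~\cite{FRT}. As all edge lines are tangent to one circle, at most two of them pass through any point. Their numbers differ modulo some~$p_j$, so Proposition~\ref{prop:glue}(b) applies. Since $p_r=O(\log N)$, there are $O(\log^2N)$ pairs $(j,c)$. Together with Theorem~\ref{thm:orbi}, we have shown the following.

\begin{theorem}\label{thm:gaps}
Each of the three gaps in~\eqref{eq:chain} can be exponential:
\begin{align*}
\xc&=O(p)\,, & \xcs&=\Theta(3^p) &&\text{for orbisacks,}\\
\xcs&=O(n^3)\,, & \xcp&=\Theta(2^n) &&\text{for parity polytopes,}\\
\xcp&=O(\log^3N)\,, & \xca&=N &&\text{for the regular $N$-gons above.}
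\end{align*}
\end{theorem}

We finally show that a substitute for the checksum exists whenever the inequalities are indexed by a 0/1-polytope with a small extension. The proof combines Martin's dualization~\cite{Mar} with fingerprints in the style of Karp and Rabin~\cite{KR}.

\begin{theorem}\label{thm:hash}
Let $U\subseteq\{0,1\}^r$ be such that $\conv U$ has an extension of size~$m$, and let $L:\R^n\to\R^{r+1}$ be affine. Suppose that
\[
P=\{x\in\R^n\mid\langle L(x),(1,u)\rangle\ge0\text{ for all }u\in U\}
\]
is an $n$-dimensional polytope and that at most $D$ vectors $u\in U$ are tight at each vertex. Then $\xcs(P)=O(mr^7D^6)$.
\end{theorem}

If the inequalities define distinct facets, then one can take $D=\Delta(P)$, which is also a lower bound on $\xcs(P)$.

\begin{proof}
Let $K$ be the cone generated by the vectors $(1,u)$ with $u\in U$, with coordinates $\xi_0,\dots,\xi_r$. It is a linear image of a cone described by equations and $m+1$ inequalities. Choose a prime~$q$ with $r^2D^2\le q\le2r^2D^2$. For $t\in\Z_q$ and $0\le i\le r$, put
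\[
h_{t,i}(u)=\sum_{l=1}^iu_lt^{l-1}\in\Z_q\,.
\]
Call $t$ \emph{good} for a vertex~$v$ if, for every~$i$, any two vectors that are tight at~$v$ and differ within their first $i$ entries have different values of~$h_{t,i}$. Each such pair and each~$i$ exclude fewer than $r$ values of~$t$. So every vertex has a good~$t$.

Fix $t,c\in\Z_q$. Consider the network with nodes $(i,a)$ for $0\le i\le r$ and $a\in\Z_q$ that has, for $b\in\{0,1\}$, an arc from $(i-1,a)$ to $(i,a+bt^{i-1})$. Let this arc carry a vector $\xi\in K$ with $\xi_i=b\xi_0$. We require conservation of these vectors at all nodes except $(0,0)$ and $(r,c)$. Let $R_{t,c}\subseteq K$ be the cone of all possible total outflows at $(0,0)$. It contains $(1,u)$ for every $u\in U$ with $h_{t,r}(u)=c$. Hence the polyhedra
\[
P_{t,c}=\{x\in\R^n\mid\langle L(x),\xi\rangle\ge0\text{ for all }\xi\in R_{t,c}\}
\]
satisfy $P=\bigcap_cP_{t,c}$ for every~$t$. The cone $R_{t,c}$ is a linear image of a cone with $2rq(m+1)$ inequalities. By Farkas' Lemma, $P_{t,c}$ has an extension of that size.

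Now let $t$ be good for~$v$, and let $K_v$ be the face of~$K$ generated by the vectors that are tight at~$v$. Let $K_v(i,a)$ be the cone generated by those among them with $h_{t,i}(u)=a$. If there are any, then they are exactly the tight vectors with one particular prefix of length~$i$. As $0\le\xi_l\le\xi_0$ holds on~$K$, the cone $K_v(i,a)$ therefore is a face of~$K$.

Consider a flow whose total outflow lies in~$K_v$. We claim that the total vector passing through each node $(i,a)$ lies in $K_v(i,a)$. This is clear for $i=0$. If it holds for $(i-1,a)$, then both vectors leaving that node lie in the face $K_v(i-1,a)$. The condition $\xi_i=b\xi_0$ makes the one on the arc for~$b$ a combination of generators with $u_i=b$. These generators belong to $K_v(i,a+bt^{i-1})$, which proves the claim.

In particular, $R_{t,c}\cap K_v$ is contained in $K_v(r,c)$, which is a ray or~$\{0\}$. Thus $P_{t,c}$ is described near~$v$ by at most one inequality. Proposition~\ref{prop:glue}(a) with $J=\Z_q$ gives an extension of size $q+2rq^3(m+1)$ with a smooth lifting.
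\end{proof}

\section{Conclusions}

The existence of a smooth lifting is decided at the vertices of the polytope, and that of a polynomial lifting on the entire arrangement of its facet hyperplanes. For orbisacks and small-cliques polytopes, the liftings in~\cite{KL} cannot be replaced by differentiable ones without giving up compactness, whichever extension one chooses. Where smooth liftings of small extensions do exist, their formulas must have high degree. Indeed, by~\eqref{eq:dual} every $\ell_f$ divides one of the nonzero polynomials $s_k\varphi$ of a nonzero member $\varphi\in\W$ with nonzero weight, so such a~$\varphi$ has degree at least $N(P)/m$.

We do not know whether $\xcs(P)$ is always bounded by a polynomial in $\xc(P)$ and $\Delta(P)$. For simple polytopes we have $\xcs(P)=\xc(P)$ by Theorem~\ref{thm:all}, and Theorem~\ref{thm:hash} gives a bound of a similar kind under an additional assumption on the description.

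\end{document}
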